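\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsthm, natbib}
\usepackage{hyperref}
\usepackage{fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{How Far Inattention Can Reverse the Ranking\\ of School Choice Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee (2022) shows that the Boston mechanism is more efficient than Deferred Acceptance (DA) in a three-school market with rationally inattentive students. We determine how badly this ranking can fail under other priors, keeping his continuum of ex-ante identical students, single lottery, and Shannon cost. With free information and $n$ schools, DA yields at most $n-1$ times the welfare of Boston. With costly information and three schools, one of which is always worst and listed last, it yields at most twice as much. Both bounds are tight. Otherwise there is no bound, even with three schools and independent preference shocks. We construct markets in which, with free information, Boston attains almost all of first-best welfare and DA almost none, while an arbitrarily small information cost exchanges their roles in every equilibrium. With correlated shocks, the two welfare shares can approximately follow any finite sequence of values as the cost rises.
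\end{abstract}

\section{Introduction}

A long debate in school choice compares the Deferred-Acceptance (DA) mechanism with the Immediate-Acceptance, or Boston, mechanism. DA is strategy-proof. Boston makes it risky to apply to a popular school, and the risk can direct scarce seats to the students who value them most \citep{miralles, acy}.

\citet{lee} argues that costly preference learning strengthens the case for Boston. In his market there are three schools, $s$, $a$, and $b$. The payoff from $s$ is uniformly distributed, the other two payoffs are known, and $b$ is always the worst. Students pay $\mu$ per unit of mutual information to learn about $s$. Under DA too many of them apply to $s$. Long odds make learning less valuable, and less learning lengthens the odds further. Lee proves that Boston allocates $s$ more efficiently, shows numerically that the gap grows with $\mu$, and concludes that DA depends on cheap information.

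We ask how far these conclusions extend to other priors. We keep the rest of the model, so students are ex-ante identical and equally sophisticated, and schools have no priorities other than a common lottery. Payoffs are nonnegative and have no ties. Let $W^D$ and $W^B$ denote equilibrium welfare under DA and Boston, net of information costs.

First, we find two situations in which DA's advantage is limited. If information is free, then $W^D\le (n-1)W^B$ in every market with $n$ schools (Proposition~\ref{prop:free}). If information is costly, there are three schools, and $b$ is always worst and listed last, then $W^D\le 2W^B$ (Proposition~\ref{prop:worst}). Neither constant can be lowered.

Next, we show that the ranking can be completely reversed when information is costly and no school is always worst. This is our main result (Proposition~\ref{prop:main}). We construct a sequence of three-school markets with independent shocks to the payoffs from $s$ and $a$. Let $\nu$ be the information cost in suitable units. Along every sequence of equilibria, the shares of first-best welfare converge to
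\[
\min\{\nu,1\}\ \text{ under DA},\qquad
\text{the largest root of } \rho=1-e^{-\rho/\nu}\ \text{ under Boston}.
\]
As $\nu$ rises from $0$ to $1$, DA's share rises from $0$ to $1$ and Boston's falls from $1$ to $0$. Throughout this range, the cost of learning everything is a vanishing fraction of first-best welfare. Boston's collapse is driven by the cycle that Lee identified for DA. Table~\ref{tab} collects the three-school results.

\begin{table}[h]
\centering
\begin{tabular}{l|cc}
 & $\mu=0$ & any $\mu>0$\\ \hline
$b$ always worst (and listed last) & $2$ & $2$\\
no restriction & $2$ & $\infty$
\end{tabular}
\caption{The supremum of $W^D/W^B$ over three-school markets and their equilibria.}
\label{tab}
\end{table}

The construction also shows that there are no prior-free monotone comparative statics in $\mu$. For any finite list of pairs of welfare shares, some three-school market with correlated shocks approximately produces these pairs, in order, as $\mu$ rises (Proposition~\ref{prop:any}). The better mechanism can therefore change any number of times.

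Finally, these markets are worst cases. They use a small school that a few students value very highly, and other students who are nearly indifferent between two schools. For absolute differences we have a separate sharp answer. If payoffs lie in $[0,1]$, then $W^D-W^B\le 1/4$ for every $n$ and $\mu$. The bound is approached in three-school markets where, under Boston, almost everyone ranks the same school first and almost nothing is learned (Proposition~\ref{prop:quarter}).

\subsection{Related Literature}

It is known that Boston need not dominate DA. \citet{troyan} shows this with coarse priorities. Closest to our question, \citet{chenhe} show that information costs affect the welfare ranking of the two mechanisms in a model where students pay to learn first their ordinal and then their cardinal preferences. Our contribution is the size of the reversal: the tight bounds, and a construction in which each mechanism moves from one extreme to the other in all of its equilibria. We know of no earlier result of either kind. Nothing here contradicts the propositions of \citet{lee}, and Proposition~\ref{prop:worst} gives a net-welfare version of his ranking for any bounded distribution of the payoff from $s$.

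\citet{artemov} and \citet{artemovpan} study the positive externality of learning under serial dictatorship. \citet{bucher} solve a model of DA with rationally inattentive students. The idea that withholding information can improve an ordinal mechanism appears in work on information design \citep{dasgupta}. In our markets the students choose their own information.

\citet{christodoulou} bound the price of anarchy of assignment mechanisms when preferences are known. The upper bound in Proposition~\ref{prop:quarter} uses a deviation argument of the kind that is standard in that literature. We take the cutoff description of the mechanisms from \citet{azevedo} and \citet{agarwal}, and the solution of the student's problem from \citet{matejka} and \citet{cdl}.

\section{Model}

There are $n\ge2$ schools and a unit mass of students. School $j$ has capacity $\lambda_j>0$, with $\sum_j\lambda_j=1$. A student's \emph{type} is her vector of payoffs $u\in\mathbb{R}^n_+$. Types are drawn independently from a prior $F$ with bounded support, under which the coordinates of $u$ are almost surely distinct. A \emph{market} is a pair $(\lambda,F)$.

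\subsection{Matching mechanisms}

Each student submits a list $\sigma$ ranking all schools. She has one lottery number $\tau$, uniform on $[0,1]$, which she does not observe. Her \emph{score} at the school in position $\ell$ of her list is $\tau$ under DA and $\ell-1+\tau$ under Boston. Lower scores are better.

A \emph{cutoff vector} is $c\in[0,n]^n$ with $\max_j c_j=n$, so that some school rejects nobody. A student is assigned to the first school on her list at which her score is at most the cutoff. The cutoffs \emph{clear the market} if each school $j$ receives a mass $\lambda_j$ of students. This reproduces the usual algorithms. We write $x_j=\min\{c_j,1\}$ for the chance of admission to $j$ when it is ranked first. Everyone assigned to $j$ has $\tau\le x_j$, so market clearing implies $x_j\ge\lambda_j$. Under Boston, a school with $c_j<1$ admits only students who rank it first.

Given the mechanism and the cutoffs, let $U_\sigma(u)$ be the expected payoff of type $u$ from list $\sigma$. It is linear in $u$ and continuous in $c$. Let $V(u)=\max_\sigma U_\sigma(u)$, and call $R_\sigma(u)=V(u)-U_\sigma(u)$ the \emph{regret} of the list.

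\subsection{Information acquisition}

A strategy $m$ gives the probability $m(\sigma|u)$ of submitting $\sigma$ when the type is $u$. Its marginal is $q_\sigma=\E[m(\sigma|u)]$, and $I(m)$ is the mutual information between type and list. A student solves
\begin{equation}\label{eq:problem}
\max_m\ \E\Big[\sum_\sigma m(\sigma|u)U_\sigma(u)\Big]-\mu I(m),
\end{equation}
where $\mu\ge0$. An \emph{equilibrium} is a pair $(m,c)$ such that $m$ is optimal given $c$ and $c$ clears the market. Equilibria exist (Appendix~\ref{app:lemma}). They do not change if we add a constant to all payoffs, or multiply all payoffs and $\mu$ by the same positive number.

\emph{Welfare} $W^\Gamma$, for $\Gamma\in\{B,D\}$, is the equilibrium value of \eqref{eq:problem}. \emph{First-best welfare} $W^*$ is the largest expected payoff that a planner who observes types at no cost can achieve subject to the capacities. Every statement about $W^B$ and $W^D$ below applies to all equilibria.

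For $\mu>0$, define
\[
G(q)=\E\Big[\ln\sum_\sigma q_\sigma e^{-R_\sigma(u)/\mu}\Big].
\]
When $F$ has finite support and $q_\sigma>0$, let $\pi_\sigma(u)=F(u)m(\sigma|u)/q_\sigma$ be the share of type $u$ among the students who submit $\sigma$.

\begin{lemma}\label{lem:ri}
Let $\mu>0$.
\begin{enumerate}
\item The optimal strategies are exactly those with $m(\sigma|u)\propto q_\sigma e^{-R_\sigma(u)/\mu}$ for a maximizer $q$ of $G$. The marginal of such a strategy is $q$.
\item If $F$ has finite support and $m$ is optimal, there are numbers $\kappa(u)\le1$ such that
\begin{equation}\label{eq:post}
\pi_\sigma(u)=\kappa(u)\,e^{-R_\sigma(u)/\mu}\qquad\text{whenever } q_\sigma>0 .
\end{equation}
Moreover, the expected regret of each type satisfies
\begin{equation}\label{eq:regret}
\sum_\sigma m(\sigma|u)R_\sigma(u)\le\mu\ln\frac{n!}{F(u)} .
\end{equation}
\end{enumerate}
\end{lemma}

Part 1 is due to \citet{matejka}, and Part 2 follows from the optimality conditions of \citet{cdl}. Inequality \eqref{eq:regret} also holds at $\mu=0$, where regret is zero.

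\section{Equilibrium Analysis}

\subsection{The free-information benchmark}

When students know their types, DA can be better than Boston, but only by a limited factor. The limit holds type by type.

\begin{proposition}\label{prop:free}
Let $\mu=0$. In every market with $n$ schools, $V^D(u)\le(n-1)V^B(u)$ for every type $u$, and hence $W^D\le(n-1)W^B$. The constant in the last inequality cannot be lowered, even among markets with a common worst school.
\end{proposition}

A student who ranks an oversubscribed school first under Boston must prefer it to every less selective school. Under DA she therefore demands it as soon as the more selective schools are gone. So congestion under Boston implies congestion under DA. The argument needs students to have the same information under both mechanisms, which costly learning does not guarantee.

\subsection{Costly information with a common worst school}

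Now suppose, with \citet{lee}, that there are three schools, that $b$ is always the worst, and that students choose between the lists $sab$ and $asb$. The joint distribution of payoffs is otherwise arbitrary. Let $r^\Gamma$ be the fraction of students who submit $sab$, and let $\hat r=\lambda_s/(\lambda_s+\lambda_a)$.

\begin{proposition}\label{prop:worst}
In this setting, for every $\mu>0$:
\begin{enumerate}
\item The equilibrium fraction $r^D$ is unique, and every $r^B$ lies weakly between $\hat r$ and $r^D$.
\item $W^D\le2W^B$, and the constant cannot be lowered.
\item If $u_a-u_b$ is constant across types, and $r^D\ge\hat r$, then $W^D\le W^B$.
\end{enumerate}
\end{proposition}

Part 1 says that Lee's comparison of rank-order reports needs no distributional assumption. It implies that each of $s$ and $a$ is at least as easy to obtain as a first choice under Boston as under DA, and this yields the factor of two.

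\subsection{The Boston mechanism's efficiency loss}

We now allow all lists and drop the common worst school. Fix $d>0$. For small $\eps>0$, the market $\mathcal M(\eps,d)$ has capacities
\[
\lambda_s=\eps^3,\qquad\lambda_a=1-\eps,\qquad\lambda_b=\eps-\eps^3,
\]
and payoffs $u_s=1+\theta$, $u_a=1+\alpha$, $u_b=1$. The shocks $\theta$ and $\alpha$ are independent. With $\delta=2d\eps^2\ln(1/\eps)$,
\[
\theta=\begin{cases}
\eps^{-4}&\text{with probability }\eps^3\quad(H),\\
1+\delta&\text{with probability }\eps^2\quad(M),\\
-\eps^2&\text{otherwise}\quad(L),
\end{cases}
\qquad
\alpha=\begin{cases}
1&\text{with probability }1-\eps^2,\\
-1&\text{with probability }\eps^2.
\end{cases}
\]
We call the six types $H^\pm,M^\pm,L^\pm$, where the superscript is the sign of $\alpha$. School $s$ has exactly enough seats for the $H$ types. School $a$ suits almost everyone, but is occasionally a bad fit.

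For $\nu>0$, let $\rho(\nu)$ be the largest root in $[0,1]$ of
\begin{equation}\label{eq:rho}
\rho=1-e^{-\rho/\nu},
\end{equation}
and set $\rho(0)=1$. The right-hand side is strictly concave in $\rho$ with slope $1/\nu$ at zero. Thus a positive root exists if and only if $\nu<1$, and it is then unique. The function $\rho$ falls continuously from $1$ to $0$ on $[0,1]$ and is zero afterwards.

\begin{proposition}\label{prop:main}
Fix $d>0$ and $\nu\ge0$, and let $\mu=\nu\eps^2$. For any selection of equilibria of $\mathcal M(\eps,d)$,
\[
\lim_{\eps\to0}\frac{W^D}{W^*}=\lim_{\eps\to0}x^D_s=\min\Big\{\frac\nu d,1\Big\},
\qquad
\lim_{\eps\to0}\frac{W^B}{W^*}=\lim_{\eps\to0}x^B_s=\rho(\nu).
\]
\end{proposition}

Take $d=1$ and compare $\nu=0$ with $\nu=1$. Learning one's type exactly costs at most $\mu\ln6$, while $W^*\to\infty$. We obtain the following.

\begin{corollary}\label{cor}
For every $\eta>0$ there are a three-school market with independent payoffs and a cost $\mu>0$, at which full information costs less than $\eta W^*$, such that
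\begin{enumerate}
\item with free information, $W^B>(1-\eta)W^*$ and $W^D<\eta W^*$;
\item at cost $\mu$, $W^D>(1-\eta)W^*$ and $W^B<\eta W^*$.
\end{enumerate}
\end{corollary}

The reversal also holds for Lee's measure of efficiency, the average of $\theta$ among the students assigned to $s$. In the limit, $x_s^\Gamma$ is the fraction of seats at $s$ that go to $H$ types.

To see why Boston fails, write $x=x_s$. School $a$ fills in the first round, so anyone rejected by $s$ goes to $b$, whatever her second choice. An $L^-$ student is headed for $b$ anyway. Applying to $s$ by mistake costs her only $x\eps^2$, so little attention is spent on telling $L^-$ from $H$. By \eqref{eq:post}, these mistakes make up a share of about $e^{-x/\nu}$ of the applicants to $s$. The $H$ types make up a share of about $x$. The two shares sum to one, which is \eqref{eq:rho}. Longer odds make mistakes cheaper, and more mistakes lengthen the odds. For $\nu\ge1$ this cycle does not stop at any positive $x$.

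Under DA, most $H$ types submit $sab$, and a rejection by $s$ leaves them a real chance at $a$. Their list is dangerous for an $L^-$ student, who dislikes $a$, and it becomes more dangerous as $x$ falls. So DA keeps students attentive because it honors second choices.

DA's own weakness is the $M^+$ students, who barely prefer $s$ to $a$. With free information they all apply to $s$ and outnumber the $H$ types by a factor of about $1/\eps$. With costly information, most never discover their slight preference. Their share of the applicants is about $\eps^2e^{x\delta/\mu}=\eps^{2(1-dx/\nu)}$, which vanishes as long as $x<\nu/d$. Inattention thus does the screening that DA cannot do itself.

The same force can affect half of the population in a market with bounded payoffs.

\begin{proposition}\label{prop:quarter}
If all payoffs lie in $[0,1]$, then $W^D-W^B\le1/4$ for every $n$ and every $\mu\ge0$. There is a sequence of such markets, with three schools, correlated payoffs, and $\mu\to0$, along which the following limits hold in all equilibria.
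\begin{center}
\begin{tabular}{l|ccc}
&welfare&fraction ranking $s$ first&information $I(m)$\\ \hline
DA&$1$&$1/2$&$\ln2$\\
Boston&$3/4$&$1$&$0$
\end{tabular}
\end{center}
\end{proposition}

In these markets Boston has the lower welfare, the more homogeneous first choices, and the smaller amount of learning.

\subsection{Comparative statics in $\mu$}

In $\mathcal M(\eps,d)$, cheaper information helps Boston and hurts DA. Combining such markets produces any pattern.

\begin{proposition}\label{prop:any}
Let $\eta>0$, and let $(w^D_i,w^B_i)\in[0,1]^2$ for $i=1,\dots,k$. There are a three-school market with finitely many types (and correlated payoffs) and costs $0<\mu_1<\dots<\mu_k$ such that, for each $i$, every equilibrium at cost $\mu_i$ satisfies
\[
\Big|\frac{W^\Gamma}{W^*}-w_i^\Gamma\Big|<\eta,\qquad\Gamma\in\{B,D\}.
\]
\end{proposition}

The prior has $k$ layers, with rarer layers having higher stakes. At cost $\mu_i$, students in the lower layers are too inattentive to influence the distribution of lists, and those in the higher layers are too few. So layer $i$ sets the cutoffs. One further type, which cares greatly about $s$, turns the admission chance at $s$ into the welfare share.

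\section{Conclusion}

With free information, or with three schools and a common last choice, DA can outperform Boston only by a factor that we have determined exactly. Without these conditions, a small Shannon cost can move Boston from nearly first-best to a vanishing share of it, and DA in the opposite direction. The cycle between congestion and inattention can therefore work against either mechanism. Whether cheaper information helps DA depends on the distribution of preferences, even when students are ex-ante identical.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:ri} and existence of equilibrium}\label{app:lemma}

Mutual information satisfies $I(m)=\min_q\E[\mathrm{KL}(m(\cdot|u)\,\|\,q)]$, and the minimum is attained only at the marginal of $m$. So \eqref{eq:problem} is a joint maximization over $(m,q)$. For fixed $q$, the unique best $m$ is
\[
m(\sigma|u)=\frac{q_\sigma e^{-R_\sigma(u)/\mu}}{Z(u)},\qquad Z(u)=\sum_\sigma q_\sigma e^{-R_\sigma(u)/\mu},
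\]
and its value is $\E[V]+\mu G(q)$. This proves Part 1.

Equation \eqref{eq:post} follows with $\kappa(u)=F(u)/Z(u)$. Moving $q$ toward any list $\sigma$ cannot raise $G$, so $\E[e^{-R_\sigma/\mu}/Z]\le1$. Choosing $\sigma$ with $R_\sigma(u)=0$ gives $\kappa(u)\le1$. Hence $F(u)m(\sigma|u)\le e^{-R_\sigma(u)/\mu}$, that is,
\[
R_\sigma(u)\le\mu\ln\frac1{F(u)}+\mu\ln\frac1{m(\sigma|u)} .
\]
Averaging over $\sigma$ gives \eqref{eq:regret}, since the entropy of $m(\cdot|u)$ is at most $\ln n!$. The same proof applies when the set of lists is restricted. \qed

\medskip
For existence, allow any $c\in[0,n]^n$ and give unassigned students payoff zero. Let $Q(c)$ be the set of marginals of optimal strategies. It is the set of maximizers of the concave function $G$ if $\mu>0$, and the subdifferential at $0$ of $z\mapsto\E[\max_\sigma(U_\sigma+z_\sigma)]$ if $\mu=0$. In both cases $Q$ has nonempty convex values and a closed graph. The mass $D_j(q,c)$ assigned to $j$ is continuous.

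Fix $\eta>0$. Map $(q,c)$ to the pairs $(q',c')$ in which $q'\in Q(c)$ and $c_j'$ is the projection of $c_j+(1+\eta)\lambda_j-D_j(q,c)$ onto $[0,n]$. Kakutani's theorem gives a fixed point. There $D_j\le(1+\eta)\lambda_j$ for all $j$, since otherwise $c_j=0$ and $D_j=0$. The inequality is strict for some $j$, and that school has $c_j=n$. A limit point as $\eta\to0$ has $\max_jc_j=n$, so $\sum_jD_j=1$. It also has $D\le\lambda$, so it is an equilibrium.

\subsection{Proof of Proposition~\ref{prop:free}}

\subsubsection{The upper bound}

Write $x_j$ and $t_j$ for the first-choice admission chances under Boston and DA. Label the schools so that $x_1\le\dots\le x_k<1=x_{k+1}=\dots=x_n$, where $k\le n-1$. Under Boston, a mass $\lambda_j/x_j$ ranks $j\le k$ first.

\begin{claim}\label{cl:pref}
A type that optimally ranks $j\le k$ first under Boston has $u_j>u_i$ for all $i>j$.
\end{claim}

\begin{proof}
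Let $u^*=\max_{i>k}u_i$. She can secure $u^*$, and she gets at most $u^*$ if $j$ rejects her. Since there are no ties, $u_j>u^*$. Suppose that $u_i>u_j$ for some $j<i\le k$, and swap $i$ and $j$ in her list. If $\tau>x_i$, her assignment is unchanged. If $\tau\le x_i$, she now gets $i$, which is strictly better than before. This contradicts optimality.
\end{proof}

Under DA, almost every student gets her favorite among the schools with $t_i\ge\tau$. Let $T_0=0$ and $T_j=\max_{i\le j}t_i$. The students of Claim~\ref{cl:pref} get $j$ whenever $T_{j-1}<\tau\le t_j$. Hence $(\lambda_j/x_j)(t_j-T_{j-1})\le\lambda_j$, and so
\begin{equation}\label{eq:T}
T_j-T_{j-1}\le x_j,\qquad j\le k.
\end{equation}

Fix any $u\ge0$. Then $V^B(u)\ge x_iu_i$ for all $i$. If $\tau\in(T_{j-1},T_j]$, DA assigns a school $i\ge j$, which is worth at most $V^B(u)/x_j$. If $\tau>T_k$, it assigns a school worth at most $V^B(u)$. By \eqref{eq:T}, $V^D(u)\le(k+1)V^B(u)$. This suffices if $k\le n-2$.

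If $k=n-1$, every student rejected by her first choice under Boston gets school $n$. So $V^B(u)-u_n\ge\max\{0,x_i(u_i-u_n)\}$ for all $i$. Repeat the argument with payoffs $u_i-u_n$. The range $\tau>T_k$ now contributes zero, so $V^D(u)-u_n\le(n-1)(V^B(u)-u_n)$. The bound follows because $u_n\ge0$.

\subsubsection{Tightness}\label{app:tight}

Let $k=n-1$. There are types $0,1,\dots,k$, with probabilities $g_j$ proportional to $\eps^{k-j}$. For $1\le j\le k$, put $\xi_j=\eps^{k+1-j}$ and $\lambda_j=\xi_jg_j$. School $n$ has the remaining capacity and is worth $0$ to everyone. Type $j\ge1$ values school $j$ at $1$ and the other schools $i\le k$ at distinct numbers in $(0,\min_\ell\lambda_\ell)$. Type $0$ values school $j\le k$ at $K/\xi_j$, for a large $K$.

Under Boston, $c_j<1$ for each $j\le k$, since otherwise all of type $j$ would get $j$. Type $j$ then ranks $j$ first, because doing so yields at least $\lambda_j$. Hence $x_j\le\xi_j$, and type $0$ obtains at most $K$. So $W^B\le g_0K+1$.

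Under DA, type $j$ gets $j$ whenever $\tau\le t_j$, so $t_j\le\xi_j$. A type $i>j$ can get $j$ only if $t_i<\tau\le t_j$. Therefore
\[
\lambda_j\le t_j(g_0+\dots+g_j)+\sum_{j<i\le k}g_i\max\{t_j-t_i,0\}.
\]
Downward induction from $j=k$ shows that, for small $\eps$, the last sum vanishes and $t_j=\xi_j(1-O(\eps))$. With $t_0=0$, type $0$ obtains $\sum_{j=1}^k(t_j-t_{j-1})K/\xi_j=kK(1-O(\eps))$. Let $K\to\infty$ and then $\eps\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:worst}}

Subtract $u_b$ from all payoffs. This changes no incentives and lowers both welfare levels by $\E[u_b]\ge0$, so it is enough to treat $u_b=0$. Let $m(u)$ be the probability of $sab$, and let $\Lambda=\lambda_s+\lambda_a$.

Suppose that a fraction $r\ge\hat r$ submits $sab$. Market clearing gives the lotteries in \citet[Tables 1 and 2]{lee}. In both mechanisms, $sab$ yields $s$ with probability $\lambda_s/r$ and $asb$ never does. The list $asb$ yields $a$ with probability $\Lambda$ under DA, and with probability $\min\{1,\lambda_a/(1-r)\}\ge\Lambda$ under Boston. The gains from $sab$ over $asb$ are
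\[
\Delta^D=\frac{\lambda_s(u_s-u_a)}{r},\qquad
\Delta^B=\frac{\lambda_su_s-\beta(r)u_a}{r},\qquad
\beta(r)=\min\Big\{\frac{\lambda_ar}{1-r},\,1-\lambda_a\Big\}\ge\lambda_s .
\]
The case $r\le\hat r$ follows by exchanging the names of $s$ and $a$.

\bigskip
(\underline{Part 1}) Define
\[
\psi^\Gamma(r)=\E\left[\frac{e^{\Delta^\Gamma/\mu}-1}{1+r(e^{\Delta^\Gamma/\mu}-1)}\right].
\]
This is the derivative of $G$ with respect to the probability of $sab$, evaluated at $r$. By Lemma~\ref{lem:ri}, an equilibrium has $\psi^\Gamma(r)\ge0$ if $r>0$, and $\psi^\Gamma(r)\le0$ if $r<1$.

For $r\ge\hat r$, put $z=\lambda_s(u_s-u_a)/\mu\ne0$. Then
\[
r\psi^D(r)=1-\E\left[\frac1{1+r(e^{z/r}-1)}\right].
\]
The derivative of $r(e^{z/r}-1)$ is $e^{z/r}(1-z/r)-1<0$. So $r\psi^D(r)$ is strictly decreasing on $[\hat r,1]$. Exchanging $s$ and $a$ replaces $r$ by $1-r$ and $\psi^D$ by $-\psi^D$, so $(1-r)\psi^D(r)$ is strictly decreasing on $[0,\hat r]$. Thus $\psi^D(r)\le0$ implies $\psi^D(r')<0$ for all $r'>r$. It follows that $r^D$ is unique, with $\psi^D>0$ to its left and $\psi^D<0$ to its right.

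By symmetry, assume $r^D\ge\hat r$. The integrand of $\psi^\Gamma$ increases in $\Delta^\Gamma$. For $r>r^D$ we have $\Delta^B\le\Delta^D$, so $\psi^B(r)<0$. For $r<\hat r$ we have $\Delta^B\ge\Delta^D$, so $\psi^B(r)>0$. Neither is possible in equilibrium, so $\hat r\le r^B\le r^D$. In particular, $x_s^B\ge x_s^D$.

\bigskip
(\underline{Part 2}) Still assuming $r^D\ge\hat r$, write
\[
W^D=\Lambda\E[u_a]+\Big(x_s^D\,\E[m^D(u_s-u_a)]-\mu I(m^D)\Big).
\]
Under Boston, always submitting $asb$ yields at least the first term. Using the strategy $m^D$ yields at least $x_s^B\E[m^Du_s]-\mu I(m^D)$, which is at least the second term. Hence $W^D\le2W^B$.

For tightness, take the market of Appendix~\ref{app:tight} with $n=3$. Its analysis is unchanged if the worst school must be listed last. Multiplying its payoffs by $N$ is equivalent to dividing $\mu$ by $N$. By \eqref{eq:regret}, every limit point of equilibria as $N\to\infty$ is an equilibrium with free information, and welfare divided by $N$ converges to the welfare of that equilibrium. So the ratio can be made arbitrarily close to $2$.

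\bigskip
(\underline{Part 3}) If $u_a$ is constant, then $\Delta^B=x_s^B(u_s-p)$ for a constant $p$. Since $x_s^\Gamma\E[m^\Gamma]=\lambda_s$,
\[
W^\Gamma-\lambda_au_a-\lambda_sp=x_s^\Gamma\,\E[m^\Gamma(u_s-p)]-\mu I(m^\Gamma),\qquad\Gamma\in\{B,D\}.
\]
For $\Gamma=B$, the right-hand side is the maximum of $x_s^B\E[m(u_s-p)]-\mu I(m)$ over $m$. It is at least the right-hand side for $\Gamma=D$: take $m=m^D$ if $\E[m^D(u_s-p)]\ge0$, and $m=0$ otherwise. \qed

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

Subtract $1$ from all payoffs, so that $(u_s,u_a,u_b)=(\theta,\alpha,0)$. The probabilities of the types are
\begin{center}
\begin{tabular}{c|ccc}
&$H$&$M$&$L$\\ \hline
$+$&$\eps^3(1-\eps^2)$&$\eps^2(1-\eps^2)$&$(1-\eps^2-\eps^3)(1-\eps^2)$\\
$-$&$\eps^5$&$\eps^4$&$(1-\eps^2-\eps^3)\eps^2$
\end{tabular}
\end{center}
Throughout, $\eps$ is small. By \eqref{eq:regret}, each type has expected regret at most $\mu\ln(6\eps^{-5})=o(\eps)$.

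\begin{claim}\label{cl:cut}
In every equilibrium of either mechanism, $c_s<1$, $c_a<1$, and $c_b=3$. Moreover, $W^\Gamma/W^*=x_s+O(\eps)$.
\end{claim}

\begin{proof}
Suppose $c_a\ge1$. Type $L^+$ can secure $a$, which beats each other school by at least $1$. She therefore gets $a$ with probability $1-o(\eps)$. Her mass is $1-O(\eps^2)$, so the capacity $1-\eps$ is exceeded.

Suppose $c_s\ge1$. Types $H^\pm$ and $M^-$ can secure $s$, which beats each other school by at least $1$. They take $(\eps^3+\eps^4)(1-o(\eps))>\eps^3$ seats, which is also impossible. Since some cutoff equals $3$, it is $c_b$.

No list yields $s$ with probability above $x_s$, and ranking $s$ first attains $x_s$. So $V(H^\pm)=x_s\eps^{-4}+O(1)$. Expected regrets, the payoffs of the other types, the information cost, and the constant that we subtracted are all $O(1)$. Thus $W^\Gamma=x_s/\eps+O(1)$, while $W^*=1/\eps+O(1)$.
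\end{proof}

Write $x=x_s\in[\eps^3,1)$ and $y=x_a\in[1-\eps,1)$. Take a sequence of equilibria with $\eps\to0$ and $x\to x_0$. It remains to identify $x_0$.

Call a quantity \emph{negligible} if it is $o(\eps^k)$ for every $k$. If $R_\sigma(u)$ is bounded away from zero, then $\pi_\sigma(u)$ is negligible by \eqref{eq:post}, and so is $m(\sigma|u)$. (Both are zero if $\nu=0$.) Since $x\ge\eps^3$, negligible terms can be absorbed into $O(\eps x)$. We merge lists that yield the same lottery, which preserves \eqref{eq:post}.

\subsubsection{Proof for the Boston mechanism}

By Claim~\ref{cl:cut}, only first choices matter. We index the three lotteries by $s,a,b$. Their payoffs are $x\theta$, $y\alpha$, and $0$, and market clearing gives $q_s=\eps^3/x$.

Since $x\eps^{-4}\ge1/\eps$, the $H$ types rank $s$ first with all but negligible probability. Type $L^+$ does so with negligible probability, and type $M^-$ has mass $\eps^4$. The shares $\pi_s$ sum to one, so
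\begin{equation}\label{eq:B}
1=x(1+O(\eps))+\pi_s(L^-)+\pi_s(M^+).
\end{equation}
If $x_0<1$, then $\pi_s(M^+)$ is negligible, because $R_s(M^+)\ge y-x(1+\delta)\to1-x_0$.

If $\nu=0$, then $\pi_s(L^-)=0$. So $x_0<1$ would contradict \eqref{eq:B}, and $x_0=1=\rho(0)$.

Let $\nu>0$. We have $R_b(L^-)=0$ and $R_s(L^-)=x\eps^2$, so
\[
\pi_s(L^-)=\kappa(L^-)\,e^{-x/\nu}.
\]

Suppose $x_0>0$. Then $q_s=O(\eps^3)$. Type $L^-$ has mass of order $\eps^2$ and ranks $a$ first with negligible probability, so she ranks $b$ first with probability tending to one. The other types who rank $b$ first have mass at most $\eps^4$ plus a negligible term. Hence $\kappa(L^-)=\pi_b(L^-)\to1$. Now \eqref{eq:B} gives $x_0+e^{-x_0/\nu}\le1$, so $x_0<1$. Then $\pi_s(M^+)\to0$, and \eqref{eq:B} gives $x_0+e^{-x_0/\nu}=1$. Thus $x_0$ is the positive root of \eqref{eq:rho}, and $x_0=\rho(\nu)$.

Suppose $x_0=0$. Since $\kappa\le1$, equation \eqref{eq:B} gives $1-e^{-x/\nu}\le x(1+O(\eps))$. Dividing by $x$ and taking limits yields $1/\nu\le1$. So $\rho(\nu)=0=x_0$.

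\subsubsection{Proof for the DA mechanism}

\begin{claim}
$x_0\le\nu/d$.
\end{claim}

\begin{proof}
Type $M^+$ obtains $\max\{x,y\}+x\delta$ from $sab$. Under any list, she is assigned to $s$ or $a$ with probability at most $\max\{x,y\}$. Her payoff is therefore at most $\max\{x,y\}$ plus $\delta$ times her probability of getting $s$. In equilibrium this probability is at most $\lambda_s/F(M^+)=O(\eps)$. By \eqref{eq:regret},
\[
\delta\,(x-O(\eps))\le\mu\ln\frac6{F(M^+)}=\nu\eps^2\big(2\ln(1/\eps)+O(1)\big).
\]
Divide by $\delta=2d\eps^2\ln(1/\eps)$.
\end{proof}

\begin{claim}
$x_0\ge\min\{\nu/d,1\}$.
\end{claim}

\begin{proof}
Suppose not. Then $\nu>0$, and $y-x$ is positive and bounded away from zero. There are four lotteries:
\begin{center}
\begin{tabular}{c|cccc}
index&$sa$&$s$&$a$&$b$\\ \hline
lists&$sab$&$sba$&$a$ first&$b$ first\\
payoff&$x\theta+(y-x)\alpha$&$x\theta$&$y\alpha$&$0$
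\end{tabular}
\end{center}
Market clearing gives $q_{sa}+q_s=\eps^3/x$. Lottery $s$ has regret at least $y-x$ when $\alpha=1$, and so does lottery $sa$ when $\alpha=-1$. The corresponding shares are negligible.

First we bound $q_s$. If $q_s>0$, summing the shares $\pi_s$ and using $R_s(L^-)=x\eps^2$ gives
\[
1\le\frac{\eps^4+\eps^5}{q_s}+e^{-x/\nu}+O(\eps x).
\]
Since $1-e^{-x/\nu}\ge(1-e^{-1/\nu})x$, we get $q_s=O(\eps^4/x)$. Hence $q_{sa}=(1-O(\eps))\,\eps^3/x$.

Next, sum the shares $\pi_{sa}$. The share of $H^+$ is at most $\eps^3/q_{sa}$, and $R_{sa}(L^+)\ge x$. So
\begin{equation}\label{eq:D}
1\le x(1+O(\eps))+\pi_{sa}(M^+)+e^{-x/\mu}.
\end{equation}
We show that the last two terms vanish.

We have $\pi_{sa}(M^+)\le\eps^2/q_{sa}\le2x/\eps$. Together with \eqref{eq:D} and the inequality $1-e^{-z}\ge z/(1+z)$, this gives
\[
\frac x{\mu+x}\le1-e^{-x/\mu}\le\frac{3x}\eps .
\]
Thus $x\ge\eps/3-\mu\ge\eps/4$, and $e^{-x/\mu}\to0$.

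It also follows that $q_{sa}+q_s=O(\eps^2)$. Type $L^+$ ranks $b$ first with negligible probability, so $q_a\to1$. For type $M^+$, lottery $sa$ pays $x\delta$ more than lottery $a$. By \eqref{eq:post},
\[
\pi_{sa}(M^+)=\pi_a(M^+)\,e^{x\delta/\mu}\le\frac{\eps^2}{q_a}\,\eps^{-2dx/\nu}\to0,
\]
because $dx_0/\nu<1$. Now \eqref{eq:D} gives $x_0\ge1$, a contradiction.
\end{proof}

The two claims give $x_0=\min\{\nu/d,1\}$, which completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:quarter}}

\subsubsection{The upper bound}

Consider the following deviation in a Boston equilibrium. Draw a list from the DA equilibrium strategy, draw a school $j$ from the DA lottery of that list, and rank $j$ first. By the data-processing inequality, the information cost is no larger than under DA. School $j$ is drawn with probability $\lambda_j$, and it admits the student with probability $x_j^B$. A rejection loses at most $1$. So
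\[
W^B\ge W^D-\sum_j\lambda_j(1-x_j^B).
\]
If $x^B_j<1$, then $\lambda_j=r_jx_j^B$, where $r_j$ is the mass ranking $j$ first under Boston. The sum is therefore at most $\sum_jr_jx_j^B(1-x_j^B)\le1/4$.

\subsubsection{The example}

Let $(\lambda_s,\lambda_a,\lambda_b)=(\frac12-\eps,\ \eps-\eps^2,\ \frac12+\eps^2)$ and $\mu=\eps^2$. There are three types:
\begin{center}
\begin{tabular}{c|ccc|c}
&$u_s$&$u_a$&$u_b$&probability\\ \hline
$P$&$1$&$1/4$&$0$&$1/2$\\
$C$&$1-\eps^3$&$0$&$1$&$1/2-\eps$\\
$A$&$0$&$1$&$1/2$&$\eps$
\end{tabular}
\end{center}
By \eqref{eq:regret}, each type has expected regret $o(\eps)$. If $c_s\ge1$, type $P$ would take $\frac12-o(\eps)$ seats at $s$. If $c_a\ge1$, type $A$ would take $\eps-o(\eps^2)$ seats at $a$. Both exceed capacity. So in either mechanism $c_b=3$, $x=x_s\in[\lambda_s,1)$, and $y=x_a\in[\lambda_a,1)$. We use the notation of Appendix~\ref{app:main}. Any regret that is at least a positive constant times $\eps$ makes the corresponding share negligible.

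\medskip
\emph{Boston.} Type $P$ ranks $s$ first with all but negligible probability, so $\pi_s(P)\ge\frac12-o(1)$. Suppose $q_b>0$. Since $R_b(P)\ge x$ and $R_b(A)\ge y/2$, we have $\pi_b(C)\to1$. Then \eqref{eq:post} gives $\pi_s(C)=\pi_b(C)e^{-x\eps}\to1$, a contradiction. So $q_b=0$.

Since $R_a(C)=y$, type $C$ also ranks $s$ first with all but negligible probability. Hence $q_s\to1$, $x\to\frac12$, and $W^B\to\frac12\cdot\frac12+\frac12=\frac34$. The prior and $\pi_s$ have the same limit, so $I(m)\to0$.

\medskip
\emph{DA.} Ranking $a$ first has regret at least $y$ for $C$ and at least $\frac34\min\{x,y\}$ for $P$. So the mass ranking $a$ first is at most $\eps(1+o(1))$. Any other student can get $a$ only if $x<\tau\le y$. Therefore
\[
\eps-\eps^2\le\eps(1+o(1))\,x+\max\{y-x,0\}.
\]
Suppose $x\to x_0<1$ along a subsequence. Then $y-x$ is at least a positive constant times $\eps$. So $P$ and $A$ have negligible shares among those who submit $sba$, and the share of $C$ is at most $e^{-x\eps}$. These shares cannot sum to one, so nobody submits $sba$. Types $C$ and $A$ submit $sab$ with negligible probability, because their regrets are at least $y-x$ and $x$. The mass ranking $s$ first is thus at most $\frac12+o(1)$. Only these students get $s$, so $x\to1$, a contradiction.

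Hence $x\to1$. Types $P$ and $C$ can each obtain $1-o(1)$, so $W^D\to1$. Type $P$ ranks $s$ first and gets it with probability tending to one. By the capacity constraint, type $C$ does either with probability tending to zero. So the fraction ranking $s$ first tends to $\frac12$, and the list identifies the type with probability tending to one. Thus $I(m)\to\ln2$. \qed

\subsection{Proof of Proposition~\ref{prop:any}}

For each $i$, choose $\nu_i>0$ and then $d_i>0$ so that $\rho(\nu_i)$ and $\min\{\nu_i/d_i,1\}$ are within $\eta/4$ of $w_i^B$ and $w_i^D$. By Proposition~\ref{prop:main}, we can fix one $\eps$ such that, for all $i$ and both mechanisms, every equilibrium of $\mathcal M(\eps,d_i)$ at cost $\nu_i\eps^2$ has
\begin{equation}\label{eq:target}
|x_s^\Gamma-w_i^\Gamma|\le\eta/2 .
\end{equation}
These markets have the same capacities. Let $F_i$ be the prior of $\mathcal M(\eps,d_i)$ with payoffs divided by $\nu_i\eps^2$. Then \eqref{eq:target} holds in every equilibrium for $F_i$ at cost $1$.

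For large $N$, form a prior with layers $j=1,\dots,k+1$, whose probabilities are proportional to $N^{-j}$. In layer $j\le k$, the type is $N^{2j}$ times a draw from $F_j$. Layer $k+1$ is the single type $(u_s,u_a,u_b)=(N^{3k+2},1,0)$. Let $\mu_i=N^{2i}$. Fix $i$ and a mechanism.

\begin{claim}\label{cl:layer}
Let $(q^N,c^N)$ be equilibrium marginals and cutoffs at cost $\mu_i$. Every limit point $(q,c)$ as $N\to\infty$ consists of the marginal and cutoffs of an equilibrium for $F_i$ at cost $1$.
\end{claim}

\begin{proof}
By Lemma~\ref{lem:ri}, $q^N$ maximizes
\[
\Phi^N(p)=\sum_{j=1}^{k+1}N^{i-j}\,\E\Big[\ln\sum_\sigma p_\sigma e^{-R_\sigma(u)/\mu_i}\ \Big|\ \text{layer }j\Big],
\]
where regrets are computed at $c^N$. All terms are nonpositive. The term $j=i$ equals $G_i(p,c^N)$, where $G_i$ is the function $G$ for $F_i$ at cost $1$. It is continuous in both arguments.

In a layer $j<i$, we have $R_\sigma/\mu_i=O(N^{2(j-i)})$, so the term is $O(N^{j-i})$. In a layer $j>i$, each type has a list with zero regret, so the term is at least $N^{i-j}\ln\min_\sigma p_\sigma$. Hence, for every $p$ with full support,
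\[
G_i(q^N,c^N)\ge\Phi^N(q^N)\ge\Phi^N(p)=G_i(p,c^N)-O(1/N).
\]
In the limit $G_i(q,c)\ge G_i(p,c)$, and by continuity this holds for all $p$. By Lemma~\ref{lem:ri}, $q$ is the marginal of an optimal strategy for $F_i$ at cutoffs $c$. Market clearing depends only on $(q,c)$ and is preserved in the limit, as is $\max_jc_j=3$.
\end{proof}

By Claim~\ref{cl:layer}, compactness, and \eqref{eq:target}, every equilibrium at cost $\mu_i$ has $|x_s^\Gamma-w_i^\Gamma|<3\eta/4$ once $N$ is large.

The last layer has probability $g\in[N^{-k-1},N^{-k}]$, so $g<\lambda_s$ for large $N$. Put $K=gN^{3k+2}\ge N^{2k+1}$. The payoffs of the other layers and the information cost are $O(N^{2k})$. So is the last layer's contribution to expected regret, which is at most $g\mu_i\ln(6/g)$ by \eqref{eq:regret}. Therefore
\[
W^\Gamma=Kx_s^\Gamma+O(N^{2k}),\qquad W^*=K+O(N^{2k}),
\]
and $W^\Gamma/W^*=x_s^\Gamma+O(1/N)$. One large $N$ works for all $i$ and both mechanisms. \qed

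\begin{thebibliography}{99}

\bibitem[Abdulkadiro\u{g}lu et~al.(2011)]{acy}
Abdulkadiro\u{g}lu, A., Y.-K. Che, and Y. Yasuda (2011): ``Resolving Conflicting Preferences in School Choice: The `Boston Mechanism' Reconsidered,'' \emph{American Economic Review}, 101, 399--410.

\bibitem[Agarwal and Somaini(2018)]{agarwal}
Agarwal, N., and P. Somaini (2018): ``Demand Analysis Using Strategic Reports: An Application to a School Choice Mechanism,'' \emph{Econometrica}, 86, 391--444.

\bibitem[Artemov(2021)]{artemov}
Artemov, G. (2021): ``Assignment Mechanisms: Common Preferences and Information Acquisition,'' \emph{Journal of Economic Theory}, 198.

\bibitem[Artemov and Pan(2026)]{artemovpan}
Artemov, G., and S. Pan (2026): ``Priority Transparency, Admission Chances, and Information Acquisition in School Choice,'' arXiv:2608.20698.

\bibitem[Azevedo and Leshno(2016)]{azevedo}
Azevedo, E. M., and J. D. Leshno (2016): ``A Supply and Demand Framework for Two-Sided Matching Markets,'' \emph{Journal of Political Economy}, 124, 1235--1268.

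\bibitem[Bucher and Caplin(2021)]{bucher}
Bucher, S. F., and A. Caplin (2021): ``Inattention and Inequity in School Matching,'' NBER Working Paper 29586.

\bibitem[Caplin et~al.(2019)]{cdl}
Caplin, A., M. Dean, and J. Leahy (2019): ``Rational Inattention, Optimal Consideration Sets, and Stochastic Choice,'' \emph{Review of Economic Studies}, 86, 1061--1094.

\bibitem[Chen and He(2022)]{chenhe}
Chen, Y., and Y. He (2022): ``Information Acquisition and Provision in School Choice: A Theoretical Investigation,'' \emph{Economic Theory}, 74, 293--327.

\bibitem[Christodoulou et~al.(2015)]{christodoulou}
Christodoulou, G., A. Filos-Ratsikas, S. K. S. Frederiksen, P. W. Goldberg, J. Zhang, and J. Zhang (2015): ``Social Welfare in One-Sided Matching Mechanisms,'' arXiv:1502.03849.

\bibitem[Dasgupta(2020)]{dasgupta}
Dasgupta, S. (2020): ``Information Design in One-Sided Matching Problems,'' working paper.

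\bibitem[Lee(2022)]{lee}
Lee, S. (2022): ``Preference Learning in School Choice Problems,'' arXiv:2202.08366.

\bibitem[Mat\v{e}jka and McKay(2015)]{matejka}
Mat\v{e}jka, F., and A. McKay (2015): ``Rational Inattention to Discrete Choices: A New Foundation for the Multinomial Logit Model,'' \emph{American Economic Review}, 105, 272--298.

\bibitem[Miralles(2009)]{miralles}
Miralles, A. (2009): ``School Choice: The Case for the Boston Mechanism,'' in \emph{Auctions, Market Mechanisms and Their Applications}, Springer.

\bibitem[Troyan(2012)]{troyan}
Troyan, P. (2012): ``Comparing School Choice Mechanisms by Interim and Ex-Ante Welfare,'' \emph{Games and Economic Behavior}, 75, 936--947.

\end{thebibliography}

\end{document}
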